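# A short proof of the complexity bounds for sequential stochastic blackbox optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work revisits the main theorem of Audet, Bigeon, Couderc and Kokkolaras on sequential stochastic optimization (SSO). That theorem asserts that an $\epsilon$-stationary point is reached after $O(n^6L^{7/2}\epsilon^{-7/2})$ evaluations in the locally convex case, and after $O(n^{9/2}L^{7/2}\epsilon^{-7/2})$ in the convex case. As printed, it is false, and two one-dimensional counterexamples are given. A corrected statement is proved with exactly these bounds and no logarithmic loss. It holds with a prescribed probability, it lengthens the last subproblem within the same budget, and it requires the inner iterates to remain in the region of convexity. Both cases follow from one descent inequality and one moment bound.

**Mathematics Subject Classification:** 90C15, 90C56, 65K05

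## 1 Introduction

The problem under study is

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x):=\mathbb E_\xi[F(x,\xi)],$$

where only values of $F$ can be observed. The SSO algorithm [1] minimizes, one after another, Gaussian smoothings $f^{\beta^0},f^{\beta^1},\dots$ of $f$. Subproblem $i$ starts at a point $x^{i,0}$ and is treated by a zeroth-order sign method with momentum, called ZO-Signum. It ends after $K_i$ iterations, once the momentum is small.

The main theorem of that work [1, Theorem 4.17] assumes that, for $i\ge I$, one has $K_i\ge(i+1)^6$ and $x^{i,0}$ lies in a ball of radius $\rho$ around a local minimizer, on which $f^{\beta^i}$ is convex. For $T=\lceil\sqrt{L/\epsilon}\,\rceil$, where $L$ bounds the Lipschitz constants of $F$ and of its gradient, it concludes that

$$\|\nabla f^{\beta^T}(x^{T,0})\|\le\epsilon. \tag{1}$$

The stated cost is (i) $O(n^6L^{7/2}\epsilon^{-7/2})$ evaluations, or (ii) $O(n^{9/2}L^{7/2}\epsilon^{-7/2})$ evaluations for convex subproblems with other step sizes.

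### 1.1 Related work

The closest work is [1], which contains, to my knowledge, the only earlier argument for these bounds. It builds on Gaussian smoothing [9] and on the analysis of Signum in [3].

Shorter analyses are known for a single run of a momentum method, and several of their ideas are used here. Descent is expressed through the error of the momentum in [4], and for sign methods in [6, 12]. A recursion for the square of this error appears in [8], with the exponents of case (ii). Star-convex objectives are treated in [7], and a zeroth-order variant in [10]. Comparing an iterate with an earlier iterate is a device from last-iterate analysis [11]. Higher moments are handled with a martingale inequality from [5].

Stopping rules for momentum methods are studied in [2], which stresses that a bound for a fixed iteration need not hold at a stopping time. The certificates there concern the average gradient norm. None of these works treats the sequence of restarts in SSO.

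### 1.2 Motivation

The argument in [1] passes through sixteen intermediate statements. It uses an auxiliary noise-free momentum, separate expansions of bias and variance, warm-up conditions and randomly selected iterates. It also has three gaps.

1. Lemma 4.13 applies expectation bounds for a fixed iteration at the random time $K_i$, and draws a deterministic conclusion.
2. Lemma 4.15 substitutes the gap to a local minimum for the gap to the global minimum, although the iterates may leave the ball.
3. A factor $\ln K_i$ is dropped in the final count.

The first two gaps affect the truth of the statement. The third can be closed without loss.

### 1.3 Contributions

- Both complexity bounds are proved in Theorem 4.6, through five intermediate statements. None of the devices listed above is needed, and no result of [1] is used.
- The statement differs from the printed one in three ways. It holds with a prescribed probability. The last subproblem receives a larger minimum number of iterations. In case (i), the ball must contain the inner iterates, as [1] already requires in case (ii).
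- Counterexamples for case (i) show that the printed statement cannot be proved, and that neither of the last two changes can simply be omitted.

Sections 2 and 3 describe the estimator and the algorithm. Section 4 contains the proof, Section 5 the counterexamples, and Section 6 some closing remarks.

## 2 Gaussian gradient estimator

The Euclidean norm is written $\|\cdot\|$. For a random scalar or vector $X$, let $[X]_p:=(\mathbb E\|X\|^p)^{1/p}$.

**Assumption 1.** For every $x$, $F(x,\xi)$ is integrable. For every $\xi$, the function $F(\cdot,\xi)$ and its gradient are $L$-Lipschitz. The function $f$ is bounded below.

These are Assumptions 1 and 2 of [1], together with the lower bound that enters there through the constant $D_f^i$. For $u\sim\mathcal N(0,\mathrm{Id}_n)$, set $f^\beta(x):=\mathbb E f(x+\beta u)$. Its gradient is estimated from $2q$ evaluations by

$$g=\frac1q\sum_{j=1}^q \frac{F(x+\beta u^j,\xi^j)-F(x,\xi^j)}{\beta}\,u^j, \tag{2}$$

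where all the $u^j$ and $\xi^j$ are independent.

**Lemma 2.1.** *The function $f^\beta$ and its gradient are $L$-Lipschitz. Moreover, for $p\ge2$,*

$$\|\nabla f^\beta(x)-\nabla f^{\beta'}(x)\|\le L\sqrt n\,|\beta-\beta'|,\qquad \mathbb Eg=\nabla f^\beta(x),\qquad [g]_p\le3npL.$$

*Proof.* Differentiation under the expectation gives $\nabla f^\beta(x)=\mathbb E\nabla F(x+\beta u,\xi)$. This yields the Lipschitz bounds and, since $\mathbb E\|u\|\le\sqrt n$, the first inequality. The identity for $\mathbb Eg$ is Gaussian integration by parts. Each term of the sum in (2) has norm at most $L\|u^j\|^2$, and $\mathbb E\|u\|^{2r}=n(n+2)\cdots(n+2r-2)$ for positive integers $r$. Taking $r=\lceil p\rceil$ gives $[g]_p\le L(n+2p)\le 3npL$. ∎

## 3 The SSO algorithm

### 3.1 The inner and outer loops

The algorithm receives a point $x^{0,0}$, a number $T$ of subproblems and deterministic minimum iteration counts $M_i\ge1$. The initial momentum $m^{0,0}$ is an estimate (2) of $\nabla f^{\beta^0}(x^{0,0})$. As in the analysis of [1], the optional search step is omitted. For subproblem $i\in\{0,\dots,T-1\}$, write

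$$t:=i+1,\qquad \beta^i:=\frac1{\sqrt n\,t^2},\qquad \phi:=f^{\beta^i},\qquad \tau:=\frac{L}{4t^2}.$$

The index $i$ is dropped when a single subproblem is discussed.

> **Algorithm 1 (ZO-Signum on subproblem $i$).** Start from $(x_0,m_0)=(x^{i,0},m^{i,0})$. For $k=1,2,\dots$, draw a fresh estimate $g_k$ of $\nabla\phi(x_{k-1})$ and set
> $$m_k=(1-a_k)m_{k-1}+a_kg_k,\qquad x_k=x_{k-1}-\eta_k\operatorname{sign}(m_k).$$
> Let $K_i:=\min\{k\ge M_i:\|m_k\|\le\tau\}$. Return $(x^{i+1,0},m^{i+1,0})=(x_{K_i},m_{K_i})$.

The condition $K_i\ge(i+1)^6$ is thus enforced through $M_i$, as suggested in [1]. A run that meets it spontaneously is unchanged by taking $M_i=(i+1)^6$. For the analysis, each inner recursion is continued beyond $K_i$ with its own samples.

### 3.2 The step sizes

The two schedules are those of [1], where $\eta_k$ and $a_k$ are denoted by $s_1^{i,k-1}$ and $s_2^{i,k-1}$. Fix $s\in(0,1]$, and let $\rho$ and $I$ be the constants of Assumption 2 below. The exponent $\gamma$ is the power of $n$ in the bound to be proved.

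| Case | $\eta_k$ | $a_k$ | $t^2\sqrt{a_k}$ | $\gamma$ |
|---|---|---|---|---|
| (i) | $1/(6n\,t^{3/2}k^{3/4})$ | $s/(t\sqrt k)$ | $\sqrt s\,(t^6/k)^{1/4}$ | $6$ |
| (ii) | $2\rho/k$ | $k^{-2/3}$ | $(t^6/k)^{1/3}$ | $9/2$ |

Throughout, $C$ denotes constants depending only on $s$, $\rho$ and $I$, and $X\lesssim Y$ means $X\le CY$. In both cases, $\eta_k$ and $a_k$ decrease, they lose at most a factor $2$ when $k$ doubles, and $\sum_k\eta_k=\infty$. The table also gives

$$\eta_k\lesssim a_k^{3/2}\ \text{ for all }k,\qquad ka_k^{3/2}\gtrsim1\ \text{ for }k\ge t^6/2, \tag{3}$$

$$n^{3/2}t^2\sqrt{a_k}\le (n^\gamma t^6/k)^{1/4}\ \text{ for }k\ge n^\gamma t^6. \tag{4}$$

## 4 Convergence analysis

All errors are collected in the single quantity

$$w_k:=2\sqrt n\,\|\Delta_k\|+nL\eta_k,\qquad\text{where}\quad \Delta_k:=m_k-\nabla\phi(x_{k-1}).$$

The inner loop is analysed first, without convexity. The number of iterations is bounded afterwards. Table 1 shows how the results depend on one another.

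*Table 1. Structure of the proof.*

| Result | Content | Uses |
|---|---|---|
| Lemma 4.1 | descent up to $w_k$ | Lemma 2.1 |
| Lemma 4.2 | moments of $w_k$ | Lemma 2.1 |
| Proposition 4.3 | termination and accuracy | Lemmas 2.1, 4.1, 4.2 |
| Lemma 4.4 | optimality gap | Lemmas 2.1, 4.1, 4.2 |
| Proposition 4.5 | length of a subproblem | Lemmas 4.1, 4.2, 4.4 |
| Theorem 4.6 | complexity of SSO | Propositions 4.3, 4.5 |

### 4.1 Convergence of the ZO-Signum algorithm

The first lemma holds along every run.

**Lemma 4.1.** *For every $k\ge1$,*

$$\phi(x_k)\le\phi(x_{k-1})-\eta_k\|m_k\|+\eta_kw_k. \tag{5}$$

*If $\phi$ is convex on the segment from $x_{k-1}$ to $y$, and $\|x_{k-1}-y\|_\infty\le D$ with $D>0$, then*

$$\phi(x_k)-\phi(y)\le\Big(1-\frac{\eta_k}{D}\Big)\big(\phi(x_{k-1})-\phi(y)\big)+\eta_kw_k. \tag{6}$$

*Proof.* Smoothness gives

$$\phi(x_k)\le\phi(x_{k-1})-\eta_k\langle\nabla\phi(x_{k-1}),\operatorname{sign}m_k\rangle+\tfrac12nL\eta_k^2 ,$$

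and

$$\langle\nabla\phi(x_{k-1}),\operatorname{sign}m_k\rangle\ \ge\ \|m_k\|_1-\|\Delta_k\|_1\ \ge\ \|\nabla\phi(x_{k-1})\|_1-2\|\Delta_k\|_1 .$$

Since $\|\cdot\|\le\|\cdot\|_1\le\sqrt n\|\cdot\|$, the first lower bound proves (5). The second proves (6), because convexity gives $\phi(x_{k-1})-\phi(y)\le D\|\nabla\phi(x_{k-1})\|_1$. ∎

The next lemma uses a standard martingale inequality [5, Proposition 4.3, applied to column vectors]. If $X,Y$ are random vectors with finite $p$-th moments, $p\ge2$, and $\mathbb E[Y\mid X]=0$, then

$$[X+Y]_p^2\le[X]_p^2+(p-1)[Y]_p^2. \tag{7}$$

**Lemma 4.2.** *For $p\ge2$,*

$$[w_k]_p\lesssim(pn)^{3/2}L\big(\sqrt{a_k}+e^{-ka_k/4}\big)\quad\text{for } k\ge1, \tag{8}$$

$$[w_k]_p\lesssim(pn)^{3/2}L\sqrt{a_k}\quad\text{for } k\ge t^6/2. \tag{9}$$

*Proof.* For $k\ge2$, put $d_k:=\nabla\phi(x_{k-2})-\nabla\phi(x_{k-1})$. Then $\|d_k\|\le L\sqrt n\,\eta_{k-1}\lesssim L\sqrt n\,a_k^{3/2}$, and

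$$\Delta_k=(1-a_k)(\Delta_{k-1}+d_k)+a_k\big(g_k-\nabla\phi(x_{k-1})\big).$$

The last term has mean zero given the past. Let $v_k:=[\Delta_k]_p^2$. Convexity of the square gives $((1-a)x+y)^2\le(1-a)x^2+y^2/a$. Together with (7) and Lemma 2.1, this yields

$$v_k\le(1-a_k)v_{k-1}+Ba_k^2,\qquad B:=Cp^3n^2L^2 .$$

The vector $m_0$ is either an estimate (2) or has norm at most $L/4$. Hence $C$ can be chosen so that $v_1\le B$, and then $v_k\le B$ for all $k$ by induction.

Fix $k\ge2$. For $\lfloor k/2\rfloor<j\le k$ one has $a_k\le a_j\le2a_k$, so

$$v_j-2Ba_k\le(1-a_j)(v_{j-1}-2Ba_k).$$

Iterating gives $v_k\le2Ba_k+Be^{-ka_k/2}$. Since $\eta_k\lesssim\sqrt{a_k}$, this proves (8), the case $k=1$ being covered by $v_1\le B$. For $k\ge t^6/2$, (3) gives $e^{-ka_k/4}\le4/(ka_k)\lesssim\sqrt{a_k}$, which proves (9). ∎

Because all moments are available, the error can be controlled at the random time $K$.

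**Proposition 4.3.** *Every subproblem ends almost surely. If $t\ge2$, $M\ge t^6$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,*

$$\|\nabla f^{\beta^{i+1}}(x^{i+1,0})\|\le\frac{5L}{6t^2}+CnL\sqrt{a_M}\,\ln^{3/2}(M/\delta). \tag{10}$$

*Proof.* By induction, assume that the earlier subproblems end. By (9), $\sum_k\mathbb Ew_k^8<\infty$, so $w_k\to0$ almost surely. If $K=\infty$, then by (5) every late iteration decreases $\phi$ by at least $\eta_k\tau/2$. This is impossible, since $\sum_k\eta_k=\infty$ and $\phi\ge\inf f$.

Markov's inequality with $p=2\ln(k/\delta)$ gives $\mathbb P(w_k>e[w_k]_p)\le\delta^2/k^2$. Sum over $k\ge M$ and use (9). With probability at least $1-\delta$, for all $k\ge M$,

$$w_k\lesssim n^{3/2}L\sqrt{a_k}\ln^{3/2}(k/\delta)\lesssim n^{3/2}L\sqrt{a_M}\ln^{3/2}(M/\delta).$$

The second step uses $\sqrt{a_k/a_M}\le(M/k)^{1/4}$ and $\ln(k/\delta)\le(1+\ln(k/M))\ln(M/\delta)$. Now

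$$\|\nabla\phi(x_K)\|\le\|m_K\|+\|\Delta_K\|+L\sqrt n\,\eta_K\le\tau+w_K/\sqrt n .$$

By Lemma 2.1, replacing $\phi$ with $f^{\beta^{i+1}}$ adds at most $L(t^{-2}-(t+1)^{-2})\le5L/(9t^2)$. Since $\frac14+\frac59<\frac56$, (10) follows. ∎

### 4.2 Convergence of the SSO algorithm

Convexity is needed only to bound the number of iterations.

**Assumption 2.** There are constants $I\in\mathbb N$ and $\rho>0$, and an event $\mathcal A$ on which the following holds for $I\le i<T$. The function $f^{\beta^i}$ is convex on the closed ball of radius $\rho$ around a local minimizer $x^*=x^{i,*}$. This ball contains $x_k$ for $k_0\le k\le K_i$, where $k_0=0$ in case (i) and $k_0=t^4$ in case (ii).

The minimizers may be random, and $\mathcal A$ need not have probability one. The hypotheses of case (ii) in [1] imply Assumption 2 with $I=0$ and $\mathbb P(\mathcal A)=1$. The first iterates are exempted in that case because the first step can have length $2\rho\sqrt n$.

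In the next two results, $I\le i<T$ and $M_j\ge(j+1)^6$ for all $j\ge I$. For $k\ge k_0$, define

$$h_k:=\phi(x_k)-\phi(x^*)\ \text{ on }\mathcal A\cap\{k\le K\},\qquad h_k:=0\ \text{ elsewhere}.$$

By convexity, $x^*$ minimizes $\phi$ on the ball, so $0\le h_k\le\rho L$. The upper bounds on $h_k$ below have nonnegative right-hand sides, so they need only be checked on $\mathcal A\cap\{k\le K\}$.

**Lemma 4.4.** *For every integer $N\ge n^\gamma t^6$,*

$$[h_N]_8\lesssim N\eta_N\,n^{3/2}L\sqrt{a_N}. \tag{11}$$

*Proof in case (ii).* Inequality (6) with $y=x^*$ and $D=2\rho$ reads $kh_k\le(k-1)h_{k-1}+2\rho w_k$ for $k>t^4$. Summing and using (8),

$$N[h_N]_8\le t^4\rho L+2\rho\sum_{k\le N}[w_k]_8\lesssim n^{3/2}LN^{2/3}.$$

This is (11), since $N\eta_N=2\rho$ and $\sqrt{a_N}=N^{-1/3}$.

*Proof in case (i).* For every $N$, the right-hand side of (11) is a constant multiple of $W:=\sqrt nL/t^2$.

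*Step 1: comparison with the starting point.* Let $R_k:=\eta_1+\dots+\eta_k$, so that $k\eta_k\le R_k\le4k\eta_k$. Apply (6) with $y=x_0$ and $D=R_k$, and multiply by $R_k$:

$$R_k\big(\phi(x_k)-\phi(x_0)\big)\le R_{k-1}\big(\phi(x_{k-1})-\phi(x_0)\big)+R_k\eta_kw_k .$$

Hence $h_l\le h_0+R_l^{-1}\sum_{k\le l}R_k\eta_kw_k$. The schedule gives

$$R_k\eta_k\lesssim\frac{a_k}{n^2t^2},\qquad \sum_{k\le l}a_k^{3/2}\lesssim nR_l,\qquad \sum_{k\ge1}a_ke^{-ka_k/4}\le\int_0^\infty\frac{s}{t\sqrt x}\,e^{-s\sqrt x/(4t)}\,dx=8 .$$

For $l\ge t^6/2$ one has $nR_l\gtrsim1$, so (8) yields

$$[h_l]_8\le[h_0]_8+C\,\frac{n^{3/2}L}{n^2t^2}\cdot\frac{nR_l+1}{R_l}\le[h_0]_8+CW .$$

*Step 2: comparison with the minimizer.* Inequality (6) with $y=x^*$ and $D=\rho+1$ gives

$$[h_k]_8\le e^{-\eta_k/(\rho+1)}[h_{k-1}]_8+\eta_k[w_k]_8 .$$

Let $N\ge\max(t^6,2)$ and iterate from $l=\lceil N/2\rceil$ to $N$, which takes at least $N/3$ steps. By (9), the error terms add up to at most $CW$. With Step 1 and $c:=1/(3\rho+3)$,

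$$[h_N]_8\le e^{-cN\eta_N}[h_0]_8+CW\qquad\text{for all }N\ge t^6. \tag{12}$$

The remaining case $N=t=1$ holds because $h_1\le\rho L$.

*Step 3: passage to the next subproblem.* For $M<k<K$ one has $\|m_k\|>\tau$. Use (5) and $w-\tau\le w^2/\tau$, and allow an extra $\eta_K\tau\le\tau$ for the last iteration. This gives

$$\phi(x_K)\le\phi(x_N)+Z\quad\text{for }M\le N\le K,\qquad Z:=\tau+\frac1\tau\sum_{k>M}\eta_kw_k^2 . \tag{13}$$

Since $\sum_{k>t^6}\eta_ka_k\lesssim1/(nt^4)$, inequality (9) with $p=16$ gives $[Z]_8\lesssim n^2L/t^2$. Also $M\eta_M\ge1/(6n)$. Taking $N=M$ in (12) and (13),

$$[h_K]_8\le e^{-c/(6n)}[h_0]_8+Cn^2L/t^2. \tag{14}$$

Suppose $i+1<T$. Let $\psi:=f^{\beta^{i+1}}$, $y^*:=x^{i+1,*}$ and $z:=(x^*+y^*)/2$. On $\mathcal A$, both balls contain $x_K$. Hence both contain $z$, and $\|x_K-z\|\le\rho$. By Lemma 2.1, $\psi-\phi$ is $(L/t^2)$-Lipschitz. As $z-y^*=x^*-z$, convexity on the two balls gives

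$$\psi(z)-\psi(y^*)\le\langle\nabla\psi(z),z-y^*\rangle\le\langle\nabla\phi(z),x^*-z\rangle+\rho L/t^2\le\rho L/t^2,$$

$$\psi(x_K)-\psi(z)\le\phi(x_K)-\phi(z)+\rho L/t^2\le h_K+\rho L/t^2 .$$

So the initial gap of the next subproblem is at most $h_K+2\rho L/t^2$.

*Step 4: conclusion.* Let $V_t$ be the value of $t^2[h_0]_8$ in subproblem $t-1$, and let $t_0:=\max(I+1,\lceil24n/c\rceil)$. For $t\le t_0$, one has $V_t\le t_0^2\rho L\lesssim n^2L$. For $t\ge t_0$, one has $(1+1/t)^2\le e^{c/(12n)}$, so Step 3 gives

$$V_{t+1}\le e^{-c/(12n)}V_t+Cn^2L .$$

Therefore $V_t\lesssim n^3L$ for all $I<t\le T$. If $N\ge n^6t^6$, then $N\eta_N\ge\sqrt n/6$. Since $n^3e^{-c\sqrt n/6}\lesssim1$, inequality (12) gives $[h_N]_8\lesssim W$. ∎

A small gap leaves little room for further descent, so the subproblem must end soon.

**Proposition 4.5.** *In both cases, $\mathbb E[K_i\mathbf 1_{\mathcal A}]\lesssim M_i+n^\gamma(i+1)^6$.*

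*Proof.* Let $N\ge\max(M,n^\gamma t^6)$ be an integer, and let $S:=\sum_{k=N+1}^{2N}\eta_k\ge N\eta_N/2$. On $\mathcal A\cap\{K>2N\}$, sum (5) over $N<k\le2N$. Since $\|m_k\|>\tau$ for these $k$, and $h_{2N}\ge0$,

$$\tau\le\frac{h_N}{S}+\frac1S\sum_{k=N+1}^{2N}\eta_kw_k .$$

By (9), (11) and (4), the $[\cdot]_8$-norm of the right-hand side is at most

$$Cn^{3/2}L\sqrt{a_N}\lesssim\tau\,(n^\gamma t^6/N)^{1/4}.$$

Markov's inequality gives $\mathbb P(\mathcal A,\,K>2N)\lesssim(n^\gamma t^6/N)^2$. Insert this into $\mathbb E[K\mathbf 1_{\mathcal A}]\le2\sum_{N\ge0}\mathbb P(\mathcal A,\,K>2N)$, and bound the terms with smaller $N$ by $1$. ∎

The two propositions combine into the main result.

**Theorem 4.6.** *Let $0<\epsilon<L$, $\delta\in(0,1)$ and $T=\lceil\sqrt{L/\epsilon}\,\rceil$. Let Assumptions 1 and 2 hold with $I<T$. Fix any $M_0,\dots,M_{I-1}$, and set*

$$M_i=(i+1)^6\quad(I\le i<T-1),\qquad M_{T-1}=\lceil\Lambda n^\gamma T^7\rceil,$$

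*where $\Lambda\ge1$ is a sufficiently large constant depending only on $s,\rho,I,\delta$. Then, with probability at least $\mathbb P(\mathcal A)-\delta$,*

$$\|\nabla f^{\beta^T}(x^{T,0})\|\le\epsilon,$$

*and the number of function evaluations used to reach $x^{T,0}$ is at most*

$$\text{(i)}\quad Q_I+O\!\left(\frac{n^6L^{7/2}}{\epsilon^{7/2}}\right),\qquad\qquad\text{(ii)}\quad Q_I+O\!\left(\frac{n^{9/2}L^{7/2}}{\epsilon^{7/2}}\right)$$

*in the respective cases. Here $Q_I$ counts the evaluations made before subproblem $I$. It is almost surely finite and does not depend on $\epsilon$, and $Q_0=2q$. The implied constants depend only on $s,\rho,I,q,\delta$.*

*If instead $M_{T-1}=T^6$, the same evaluation bounds hold, and the gradient bound becomes $Cn\epsilon\ln^{3/2}(T/\delta)$.*

*Proof.* Proposition 4.3 shows that $Q_I$ is finite. For either choice of $M_{T-1}$, Proposition 4.5 gives

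$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{i=I}^{T-1}K_i\Big]\lesssim\Lambda n^\gamma T^7 .$$

Each iteration costs $2q$ evaluations, and $T\le2\sqrt{L/\epsilon}$. By Markov's inequality, the evaluation bounds hold on $\mathcal A$ outside an event of probability at most $\delta/2$.

Now apply (10) to the last subproblem, with $t=T$ and $\delta/2$ in place of $\delta$. For $M=T^6$ one has $\sqrt{a_M}\le T^{-2}$, which proves the last assertion. For $M=\lceil\Lambda n^\gamma T^7\rceil$, put $y:=\Lambda nT\ge\Lambda$. Then $M\le2y^7$, and (4) gives $nT^2\sqrt{a_M}\le y^{-1/4}$. Thus

$$\|\nabla f^{\beta^T}(x^{T,0})\|\le\frac{L}{T^2}\Big(\frac56+Cy^{-1/4}\ln^{3/2}(4y^7/\delta)\Big).$$

For $\Lambda$ large enough, this is at most $L/T^2\le\epsilon$. ∎

Two remarks are in order. First, the cost of the first $I$ subproblems is also treated as a constant in [1]. Second, the logarithm in that work comes from the sum $\sum_k\eta_kw_k$, whose terms are bounded only by a multiple of $1/k$ in case (i). The weights $R_k/R_l$ in Step 1 are what remove it.

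## 5 Counterexamples to the printed statement

Both examples use schedule (i) with $n=q=1$, any fixed $s\in(0,1]$, and $\epsilon=T^{-2}$. Both satisfy Assumption 1, and $L=1$ is the larger of the two Lipschitz constants. They play no part in the proof of Theorem 4.6.

### 5.1 The length of the last subproblem

With only $(i+1)^6$ compulsory iterations, noise can trigger the stopping test. Then (1) fails by any prescribed factor.

**Proposition 5.1.** *Let $\lambda\ge1$ and $M_i=(i+1)^6$ for all $i$. For every large $T$, there are a blackbox that is convex in $x$, a starting point and a radius $\rho$ with the following property. With probability at least $9/10$, the conditions of Assumption 2 hold with $I=0$, and $|(f^{\beta^T})'(x^{T,0})|>\lambda\epsilon$.*

*Proof.* Let $\mu:=2\lambda/T^2<1/2$, and let $\xi=\pm1/2$ with equal probabilities. First run the algorithm on the linear oracle $(\mu+\xi)x$. The estimates $g=(\mu+\xi)u^2$ are then i.i.d. They have mean $\mu$, variance in $[3/4,5/4]$, $\mathbb E|g|\le1$ and $\mathbb E|g|^3\le15$.

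Consider a subproblem with $2\le t\le T$, conditionally on its being started. Split $(t^6,2t^6]$ into $t$ blocks of length $t^5$. On these blocks, $st^{-4}/2\le a_k\le st^{-4}$. The momentum at the end of a block equals $\pi m'+S$. Here $m'$ is its value at the start of the block, $\mathbb E|m'|\le1$ and $0\le\pi\le e^{-st/2}$. The terms $S$ are weighted sums of the estimates in their blocks, and are independent.

The weights in $S$ are at most $st^{-4}$ and sum to at most $1$. The last $t^4$ of them are at least $st^{-4}/8$. So $t^2S$ has mean in $[0,2\lambda]$ and variance between two positive constants. The third absolute central moments of its terms sum to $O(t^{-2})$. By the Berry–Esseen theorem, its distribution function is uniformly within $O(t^{-2})$ of the normal one with the same mean and variance. Hence $\mathbb P(|S|\le\tau/2)\ge p_0>0$ for $t\ge t_1$, where $p_0$ and $t_1$ depend only on $s$ and $\lambda$.

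The subproblem ends if some block has $|S|\le\tau/2$ and $\pi|m'|\le\tau/2$. It therefore fails to end with probability at most $(1-p_0)^t+8t^3e^{-st/2}$. Enlarge $t_1$ so that these bounds sum to less than $1/20$ over $t\ge t_1$. For $t<t_1$ and large $T$, one has $\mu<\tau$. Moreover, $m_k\to\mu$ almost surely by (9), whose proof does not use a lower bound on $f$. These subproblems therefore end too.

Consequently there is an $A$ such that, with probability at least $9/10$, all $T$ subproblems end and all iterates and query points stay within distance $A$ of the start.

Now take $F(x,\xi)=H(x)+\xi x$, where $H'(x)=\max(-\mu,\min(x,\mu))$, and start at $A+2$. On the event just described, the run coincides with the linear one and its iterates stay in $[2,2A+2]$. Each $f^{\beta}$ is convex and minimal at $0$, so $\rho=2A+3$ is admissible. Finally, $(f^\beta)'(x)\ge\mu(1-2\mathbb P(u<-1))>\mu/2=\lambda\epsilon$ for $x\ge2$ and $\beta\le1$. ∎

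The deterministic conclusion also fails if $K_i\ge(i+1)^6$ is assumed of the run rather than enforced. Indeed, $g$ has a positive density on $\mathbb R\setminus\{0\}$. For large $A$, there is thus a positive probability that the run coincides with the linear one and that each momentum first meets its threshold exactly at $k=t^6$.

### 5.2 The position of the inner iterates

If only the starting points lie in balls of convexity, a subproblem can escape and take $\epsilon^{-5}$ iterations.

**Proposition 5.2.** *There are constants $\rho$ and $I$ such that the following holds for every large $T$. Let $M_i=(i+1)^6$ for $i<T-1$, and let $T^6\le M_{T-1}\le T^{10}$. There is a blackbox with $f(x^{0,0})-\inf f\le2$ for which, with probability at least $1/2$:*

1. *for $I\le i\le T$, the point $x^{i,0}$ lies in an open ball of radius $\rho$, centred at a local minimizer of $f^{\beta^i}$, on which $f^{\beta^i}$ is convex;*
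2. *$K_{T-1}>T^{10}$.*

*Proof.* *Construction.* Let $z_1=x^{0,0}=0$ and $z_{t+1}=z_t+R_{t^6}$, where $R_k$ is the sum of the first $k$ step sizes of subproblem $t-1$. These increments lie in $[1/6,2/3]$. Fix a smooth function $b$ supported in $[-1/20,1/20]$, with $|b|,|b'|,|b''|\le1/2$ and $b'(0)=0<b''(0)$. Choose $\rho<1/40$ such that $b''>0$ on $[-2\rho,2\rho]$.

Put $v:=z_T+T$. Let $r$ be the $C^1$ function that vanishes to the left of $z_T+1/10$ and has $r''=-1$ on $[z_T+1/10,\,z_T+1/10+1/T]$, $r''=1$ on $[v-1/T,\,v+1/T]$, and $r''=0$ elsewhere. It descends with slope $-1/T$ to a well at $v$. With $\mu:=T^{-12}$, define

$$f(x)=\mu\sum_{t=1}^Tb(x-z_t)+r(x),\qquad F(x,\xi)=f(x)+\xi x,$$

where $\xi\in\{-\mu,1/2\}$ has mean zero. Then $\mathbb P(\xi=1/2)\le2\mu$.

*Convexity near $z_t$.* Let $\beta=t^{-2}$. The distance from $[z_t-1/20,z_t+1/20]$ to the support of $r$ is at least $(T-t+1)/20\ge\beta T/20$. On this interval, the first two derivatives of $f^\beta/\mu$ therefore differ from those of $b(\cdot-z_t)$ by $O(t^{-2}+\mu^{-1}e^{-T^2/800})$. Fix $I$ large. For $t>I$ and large $T$, the function $f^\beta$ is convex on $[z_t-2\rho,z_t+2\rho]$ and has a local minimizer in $(z_t-\rho,z_t+\rho)$.

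*The run.* With probability $1-o(1)$, the first $2T^{10}$ samples all have $\xi=-\mu$ and $0<|u|\le T/20$. Since $F(\cdot,-\mu)$ is strictly decreasing to the left of $v-1/T$, the iterates then move right as long as the queries stay in that region.

For $t<T$, the inequality $t^2(T-t)\ge T/2$ shows that no query made from a point $x\le z_{t+1}$ passes $z_T+1/10$. The estimates thus satisfy $|g|\le\frac32\mu u^2\le T^{-10}$. By induction, these subproblems end at $k=t^6$, and $x^{t-1,0}=z_t$ for all $t\le T$. This proves assertion 1 for $i<T$. In the last subproblem, $x_k=z_T+R_k\in[z_T+1/6,\,z_T+2T/3]$ for $T^6\le k\le T^{10}$.

*The last point.* For large $T$, one has $|(f^{\beta^T})'(x)|\ge1/(2T)$ whenever $x\ge z_T+1/6$ and $|x-v|\ge2/T$. By Proposition 4.3, with probability at least $3/4$, the derivative at $x_K$ is $O(T^{-2}\ln^{3/2}T)$. This forces $K>T^{10}$, which is assertion 2.

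Furthermore, $R_{T^{10}}\ge T/6$, so $\phi(x_{T^{10}})\le-1/7$. Inequality (13) and the bound on $Z$ use no convexity, and they give $\phi(x_K)\le-1/8$ outside an event of probability $o(1)$. This excludes $x_K<z_T+1/6$, so $|x_K-v|<2/T$.

The derivative of $f^{\beta^T}$ changes sign within $2/T$ of $v$. The function $f^{\beta^T}$ is also convex on $[v-1,v+1]$. Indeed, $f''$ has mass $2/T$ within distance $2$ of each point there, while its negative part is bounded by $1$ and lies at distance at least $T-2$. This proves assertion 1 for $i=T$. ∎

## 6 Concluding remarks

The two complexity bounds announced in [1] hold once the statement is corrected as in Theorem 4.6. Both schedules satisfy $\eta_k\lesssim a_k^{3/2}$, so one recursion controls the momentum, and one tail estimate controls the stopping time. The two cases differ only in Lemma 4.4.

Two questions are not settled here. In Proposition 5.1, the radius $\rho$ grows with $T$. This refutes (1), which does not involve $\rho$, but it leaves open whether the rule $M_i=(i+1)^6$ achieves accuracy $O(\epsilon)$ with a constant depending on $n$ and $\rho$. It is also open whether the ball condition on the inner iterates can be dropped without logarithmic loss when every $x^{i,*}$ is a global minimizer.
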